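# The Penalty Threshold for Solving a Linear Programming Problem with Perturbed Costs in *k* Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** — The method of the modified Lagrangian function solves a linear programming (LP) problem in one step if its penalty coefficient exceeds a threshold. It is determined how this threshold falls when $k$ steps are allowed. The problem has $m\ge2$ arbitrary equality constraints and $n\ge20m$ nonnegative variables, and its costs are perturbed by independent Gaussian noise with standard deviation $\sigma$. The steps are exact, the solution is sought within a distance $R$ of the initial point, and the admissible probability of failure is $\delta\le10^{-3}$. For fixed $m$, the coefficient needed in the worst case has the exact order $R(\sigma\delta)^{-1}\sqrt{\ln n}\,(n^{\lfloor m/2\rfloor/k}-1)$. Uniformly in $m$ and $n$, the worst-case number of steps for a given coefficient $\beta$ has the exact order $1+L/\ln\bigl(1+\delta\beta\sigma/(R\sqrt L)\bigr)$, where $L=m\ln(en/m)$. No condition number enters these bounds.

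**Keywords:** linear programming, modified Lagrangian function, exact regularization, finite termination, smoothed analysis

## 1. INTRODUCTION

Quadratic regularization of a linear programming (LP) problem is exact once the penalty coefficient $\beta$ exceeds a finite threshold $\beta_*$ (see [1] – [3]). If the regularization is repeated, each time about the point just found, then every $\beta>0$ leads to a solution in a finite number $\omega$ of steps (see [4, 5]). Golikov, Evtushenko, and Mollaverdi [1] based a method for problems with many variables and few equations on these two facts. They also observed that small reduced costs can make $\beta_*$ very large. The classical estimate is $\omega\le\lceil R/(\beta\mu)\rceil$, where $R$ bounds the distance to the solution and $\mu$ is the sharpness of the minimum. According to this estimate, allowing $k$ steps divides the required coefficient by $k$.

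For Gaussian costs, the one-step threshold was studied in [6, 7]. Polynomial bounds were obtained there for inscribed polytopes and for polytopes with 0/1 vertices, while the bounds in [6] for general polytopes are expressed through their normal cones. A polynomial bound for a first-order method on problems whose matrix is also random was proved in [8].

In this paper, we ask how large the penalty coefficient must be for $k$ steps to suffice. The constraints are arbitrary, and only the costs are perturbed, in the spirit of smoothed analysis [9]. Theorem 1 bounds the probability that $\omega>k$ without any assumption of boundedness, nondegeneracy, or conditioning. Theorem 2 gives a lower bound for problems with $m\ge2$ equations and $n\ge20m$ variables. For such sizes and failure probabilities at most $10^{-3}$, these results determine the worst-case order of the number of steps and, for fixed $m$, of the $k$-step threshold (Theorem 3). Theorem 4 gives a somewhat weaker lower bound for costs with zero mean.

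The answer is that $k$ steps essentially replace the worst-case threshold by its $k$th root. Fix $R$, the noise level, and the failure probability. For fixed $m$, one step requires $\beta$ of order $n^{\lfloor m/2\rfloor}\sqrt{\ln n}$, and two steps require $\beta$ of order $n^{\lfloor m/2\rfloor/2}\sqrt{\ln n}$. For a constant $\beta$ and growing $m$ and $n$, the worst-case number of steps is of order $(m\ln(n/m))^{3/2}$, although the classical estimate can remain exponential after the perturbation.

## 2. BASIC THEOREMS

Consider the pair of problems

$$f_*=\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge0_n\},\tag{P}$$

$$f_*=\max_{u\in U}b^\top u,\qquad U=\{u\in\mathbb R^m: A^\top u\le c\}.\tag{D}$$

We assume that $X\ne\emptyset$ and $n\ge2m$. The columns of $A$ are denoted by $a_i$, and the solution set of (P) by $X_*$. Components of vectors carry superscripts, and the norm is Euclidean. The standard normal density and distribution function are $\varphi$ and $\Phi$. Set

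$$L=m\ln\frac{en}{m},\qquad h=\Bigl\lfloor\frac m2\Bigr\rfloor,\qquad M=28m\binom nh .$$

The process studied in [1] starts from any $x_0\in\mathbb R^n$ and has the form

$$p_{s+1}\in\arg\max_{p\in\mathbb R^m}\Bigl\{b^\top p-\frac12\|(x_s+A^\top p-\beta c)_+\|^2\Bigr\},\tag{1}$$

$$x_{s+1}=(x_s+A^\top p_{s+1}-\beta c)_+ .\tag{2}$$

By quadratic programming duality, $x_{s+1}$ is the projection of $x_s-\beta c$ on $X$ (see [1, Section 2]). Let $\omega$ be the first index $s$ with $x_s\in X_*$. One further maximization gives a solution to (D) [1, Theorem 2].

The cost vector is

$$c=\bar c+\sigma g,\tag{3}$$

where $\bar c$ is arbitrary, $\sigma>0$, and $g$ is a standard Gaussian vector. For an integer $k\ge1$ and $\tau>0$, define the worst-case probability of failure

$$F_k(\tau)=\sup\mathsf P\{X_*\ne\emptyset,\ \operatorname{dist}(x_0,X_*)\le R,\ \omega>k\}.\tag{4}$$

The supremum is taken over all $A,b,\bar c,x_0$ of the given size and all positive $\beta,\sigma,R$ with $\beta\sigma/R=\tau$. The *$k$-step threshold* is

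$$\tau_k(\delta)=\inf\{\tau_0>0:\ F_k(\tau)\le\delta\ \text{ for all }\tau\ge\tau_0\}.$$

In particular, $R\tau_1(\delta)/\sigma$ is the worst-case counterpart of $\beta_*$ at the confidence level $1-\delta$.

We first bound $F_k$ from above. After rescaling $x$ and $c$, we may assume that $\sigma=R=1$ and $\beta=\tau$. Let $G$ be the set of costs for which (P) has a unique solution $x_*$ and $\|x_*-x_0\|\le1$. The costs with more than one solution lie in finitely many hyperplanes and can be ignored.

Two growth estimates are needed. The first is quadratic and has a large constant. Qualitatively, quadratic growth for almost all costs is known (see, e.g., [10]). The proof below uses touching by paraboloids, as in Jensen's lemma [11, Lemma A.3], and the summation of shifted Gaussian measures from [6, 7].

**Lemma 1.** *Let $\alpha>0$. The probability that $c\in G$ and the condition*

$$c^\top(x-x_*)\ge\alpha\|x-x_*\|^2\quad\text{for all }x\in X\text{ with }\|x-x_*\|\le1\tag{5}$$

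*is violated does not exceed $12\alpha\sqrt L$.*

**Proof.** We may assume that $4\alpha\le1$. Let $v$ range over the vertices of $X$, and let $d$ range over the unit directions of its extreme rays. Together, they correspond to the vertices of a polytope defined by $m+1$ equations in $n+1$ nonnegative variables. Hence, their total number is $N\le\binom{n+1}{m+1}\le e^{2L}$.

Set $\psi(x)=\alpha\|x-x_0\|^2$ if $\|x-x_0\|\le2$, and $\psi(x)=4\alpha(\|x-x_0\|-1)$ otherwise. This function is convex and differentiable, and $\|\nabla\psi\|\le4\alpha$. Let

$$K=\{y\in\mathbb R^n: y^\top d\ge4\alpha\text{ for all }d\}.$$

For $y\in K$, the concave function $y^\top x-\psi(x)$ does not decrease in any direction $d$. It therefore attains its minimum on $X$ at a vertex. Partition $K$ into sets $B_v$ according to this vertex, and put $w_v=\nabla\psi(v)$. Partition $\mathbb R^n\setminus K$ into sets $B_d$ according to the direction that minimizes $y^\top d$, and put $w_d=4\alpha d$. Ties are broken in a fixed order.

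If $c\in B_v-w_v$, then

$$c^\top(x-v)\ge\psi(x)-\psi(v)-\nabla\psi(v)^\top(x-v)\ge0,\qquad x\in X.\tag{6}$$

Thus, $v\in X_*$. If, in addition, $c\in G$, then $v=x_*$, and the middle term in (6) equals $\alpha\|x-x_*\|^2$ for $\|x-x_*\|\le1$. So (5) holds.

If $c\in B_d-w_d$, then $c^\top d<0$, and $c^\top d<c^\top d'$ for all $d'\ne d$. Thus, $X_*=\emptyset$, and $d$ is determined by $c$.

It follows that the $N$ shifted sets are disjoint up to null sets and do not meet the event in the lemma. For each of them, a change of variables gives

$$\mathsf P\{c\in B-w\}=\mathsf E\bigl[\mathbf 1_B(c)\,e^{g^\top w-\|w\|^2/2}\bigr]\ge\mathsf E\bigl[\mathbf 1_B(c)\,(1+g^\top w-8\alpha^2)\bigr].$$

We add these inequalities, recalling that the sets $B$ partition $\mathbb R^n$. The expected maximum of $N$ centered Gaussian variables with variances at most $16\alpha^2$ does not exceed $4\alpha\sqrt{2\ln N}$. Hence, the shifted sets have total probability at least $1-8\alpha\sqrt L-8\alpha^2\ge1-12\alpha\sqrt L$. The lemma is proved. $\square$

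The second estimate is linear and has a small constant. As in the isolation argument of [12], we vary one cost at a time. We also use McMullen's upper bound theorem [13]: a polytope of dimension $l\ge1$ with at most $n$ facets has at most

$$\binom{n-\lceil l/2\rceil}{\lfloor l/2\rfloor}+\binom{n-\lfloor l/2\rfloor-1}{\lceil l/2\rceil-1}$$

vertices. For $l\le m$, this number does not exceed $2\binom nh$.

**Lemma 2.** *Let $\varepsilon>0$. The probability that* (P) *has a unique solution $x_*$ and the condition*

$$c^\top(x-x_*)\ge\varepsilon\|x-x_*\|\quad\text{for all }x\in X\tag{7}$$

*is violated does not exceed $12M\varepsilon\sqrt L$.*

**Proof.** Fix all the costs except $c^i$, and let $f_i(t)\in[-\infty,\infty)$ be the optimal value of (P) for $c^i=t$. This function is concave and nondecreasing. Put $U_i=\{u: a_j^\top u\le c^j,\ j\ne i\}$. By duality, the hypograph of $f_i$ is the plane polyhedron

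$$\{(t,w): t\ge a_i^\top u,\ w\le b^\top u\ \text{ for some }u\in U_i\}.$$

Call the abscissas of its vertices *critical values*. Let $\theta_i$ be the largest of them, with $\theta_i=-\infty$ if there are none. These values do not depend on $c^i$.

Under the map $u\mapsto(a_i^\top u,b^\top u)$, the preimages of these vertices are disjoint nonempty faces of $U_i$. Their number is at most the number of minimal faces of $U_i$. Factor out the lineality space of $U_i$ and, if the result is unbounded, truncate it by one distant half-space. The minimal faces become vertices of a polytope of dimension at most $m$ with at most $n$ facets. Hence, there are at most $2\binom nh$ critical values.

Next, we show that

$$\sum_{i=1}^n\mathsf P\{c^i<\theta_i\}\le m+1.\tag{8}$$

If (P) is solvable, take an optimal vertex $v$. When $v^i=0$, the function $f_i$ is constant on $[c^i,\infty)$, and so $\theta_i\le c^i$. If (P) is unbounded, take an extreme ray $d$ with $c^\top d<0$. When $d^i=0$, we have $f_i\equiv-\infty$, and so $\theta_i=-\infty$. Both $v$ and $d$ have at most $m+1$ nonzero components, which proves (8).

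Suppose that (7) is violated. The edge directions at $x_*$ generate a cone containing $X-x_*$. Therefore, some unit edge direction $d$ satisfies $c^\top d<\varepsilon$. It has at most $m+1$ nonzero components, so $|d^i|\ge(m+1)^{-1/2}$ for some $i$. Put $\eta=\varepsilon\sqrt{m+1}$. Then, $x_*$ is not optimal for one of the two values $t=c^i\pm\eta$.

Consequently, the interval $[c^i-\eta,c^i+\eta]$ contains a critical value. Otherwise, $f_i$ would be finite and affine on it. Since $f_i(t)\le f_*+(t-c^i)x_*^i$, with equality at the midpoint, $x_*$ would be optimal on the whole interval.

Let $T=\sqrt{2L/m}\ge\sqrt2$, and assume first that $\eta\le1/T$. For all $t\le z+\eta$, we have

$$\varphi(t)\le e^3T\,\Phi(z)+\varphi(T).\tag{9}$$

This is obvious for $|t|\ge T$. For $|t|<T$, the interval $[t-2/T,\,t-1/T]$ lies to the left of $z$, and $\varphi\ge e^{-3}\varphi(t)$ on it.

Apply (9) with $z=\theta_i-\bar c^{\,i}$, conditionally on the other costs. It bounds the density of $c^i$ on at most $2\binom nh$ intervals of length $2\eta$ centered at the critical values. Take expectations and sum over $i$. Since $\mathsf E\,\Phi(z)=\mathsf P\{c^i<\theta_i\}$ and $n\varphi(T)<m/6$, it follows from (8) that the required probability is at most

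$$4\eta\binom nh\bigl[e^3T(m+1)+n\varphi(T)\bigr]\le84\binom nh\,\eta T(m+1).$$

If $\eta>1/T$, the right-hand side exceeds one and is again an upper bound. Finally, $\eta T(m+1)\le4m\varepsilon\sqrt L$. The lemma is proved. $\square$

Now choose

$$\alpha=\frac2\beta\bigl[(M+1)^{1/k}-1\bigr],\qquad\varepsilon=\frac\alpha M .$$

Let $c\in G$ satisfy (5) and (7), and put $\Delta_s=\|x_s-x_*\|$. The projection inequality $(x_s-\beta c-x_{s+1})^\top(x_*-x_{s+1})\le0$ implies that

$$\Delta_{s+1}^2+\beta c^\top(x_{s+1}-x_*)\le\Delta_s\Delta_{s+1}.\tag{10}$$

In particular, $\Delta_{s+1}\le\Delta_s\le1$. If $\Delta_{s+1}>0$, we substitute the average of (5) and (7) into (10) and divide by $\Delta_{s+1}$. This gives

$$\Delta_s+\frac1M\ge\Bigl(1+\frac{\alpha\beta}2\Bigr)\Bigl(\Delta_{s+1}+\frac1M\Bigr).$$

If $\Delta_k$ were positive, we would obtain $M+1>(1+\alpha\beta/2)^k$, contrary to the choice of $\alpha$. Hence, $\omega\le k$. By Lemmas 1 and 2, the remaining costs in $G$ have probability at most $24\alpha\sqrt L$. We have obtained the following result.

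**Theorem 1.** *Let $m\ge1$ and $n\ge2m$. Then, for all $k\ge1$ and $\tau>0$,*

$$F_k(\tau)\le\frac{48\sqrt L}{\tau}\bigl[(M+1)^{1/k}-1\bigr].\tag{11}$$

The next theorem shows that both factors in (11) are needed. It is proved in Section 3.

**Theorem 2.** *Let $m\ge2$, $n\ge20m$, and $q=\lfloor n/m\rfloor-3$. Let $\nu$ and $r$ be positive integers such that either $\nu+r\le h$, or $\nu=1$ and $r\le h$. Then, for all $k\ge1$ and $\tau>0$,*

$$F_k(\tau)\ge\min\Bigl\{\frac1{800},\ \frac{\sqrt{\nu\ln q}}{48\,\tau}\Bigl[\Bigl(\frac{q^r}4\Bigr)^{1/k}-1\Bigr]\Bigr\}.\tag{12}$$

*This remains true if the supremum in* (4) *is restricted to $x_0=0_n$ and to sets $X$ lying in the ball $\|x\|\le R$.*

Together, these bounds answer the question posed in the Introduction. The sign $\asymp$ means that the ratio of the two sides lies between positive constants.

**Theorem 3.** *Let $m\ge2$, $n\ge20m$, and $0<\delta\le10^{-3}$. Then, for all $k\ge1$,*

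$$\frac{\sqrt L}{180\,\delta}\bigl(e^{L/(28k)}-1\bigr)\le\tau_k(\delta)\le\frac{48\sqrt L}{\delta}\bigl(e^{2L/k}-1\bigr),\tag{13}$$

*and, with constants depending only on $m$,*

$$\tau_k(\delta)\asymp\frac{\sqrt{\ln n}}{\delta}\bigl(n^{\lfloor m/2\rfloor/k}-1\bigr).\tag{14}$$

*For all $\tau>0$, with absolute constants,*

$$\min\{k\ge1: F_k(\tau)\le\delta\}\asymp1+\frac{L}{\ln(1+\delta\tau/\sqrt L)}.\tag{15}$$

**Proof.** We have $M+1\le29me^L\le e^{2L}$. Moreover, $q\ge17$ and $q\ge0.8\,n/m$, so that $\ln q\ge L/(2m)$. Take $\nu=r=\max\{1,\lfloor m/4\rfloor\}\ge m/7$ in Theorem 2. Then, $\nu\ln q\ge L/14$ and $q^r/4\ge q^{r/2}\ge e^{L/28}$. Therefore,

$$\min\Bigl\{\frac1{800},\ \frac{\sqrt L}{180\,\tau}\bigl(e^{L/(28k)}-1\bigr)\Bigr\}\le F_k(\tau)\le\frac{48\sqrt L}{\tau}\bigl(e^{2L/k}-1\bigr).$$

Since $\delta<1/800$, solving for $\tau$ gives (13). Solving for $k$ gives (15), because $\ln(1+Ct)\le C\ln(1+t)$ for $C\ge1$ and $t\ge0$.

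To prove (14), take $\nu=1$ and $r=h$. The numbers $q^h/4$, $n^h$, and $M+1$ exceed 2, and their ratios are bounded in terms of $m$. The ratios of $\ln q$, $\ln n$, and $L$ are bounded in the same way. For $t\ge2$ and $C\ge1$, we have

$$(Ct)^{1/k}-1\le C(t^{1/k}-1)+C/k\le3C(t^{1/k}-1).$$

Thus, (14) follows from (11) and (12). The theorem is proved. $\square$

If $\delta\beta\sigma\le R\sqrt L$, then (15) says that the worst-case number of steps has the order

$$\frac{R}{\beta\sigma\delta}\Bigl(m\ln\frac nm\Bigr)^{3/2}.$$

The total penalty $k\beta$ is then polynomial in the size of the problem. By (13), a single step may require an exponentially large one.

The polynomial bound cannot be derived from the classical estimate. Let $\mu$ be the largest $\varepsilon$ for which (7) holds. If $\omega>1$, then (10) gives $\mu<R/\beta=\sigma/\tau$. Hence, (13) with $k=1$ provides problems for which $\sigma/\mu$ is exponentially large in $L$ with probability exceeding $10^{-3}$.

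## 3. THE EXTREMAL PROBLEMS

Polytopes whose plane projections have the largest possible order of the number of vertices were constructed in [14]. For our purpose, the vertices of the projection must also follow a parabola closely. The following construction achieves this with two equations per level. For $q=2$, it is a form of the sawtooth representation of the square [15, 16], which is related to the folding construction of [17]. We use $q$ folds at each level.

Let $q$ and $r$ be as in Theorem 2, let $Q=q^r$, and let $\chi(j)=j\bmod2$. For nonnegative variables $\lambda^{ij}$, $1\le i\le r$, $0\le j\le q$, introduce the abbreviations $\pi_0=t$ and $\pi_i=\sum_j\chi(j)\lambda^{ij}$. Impose the $2r$ equations

$$\sum_j\lambda^{ij}=1,\qquad\sum_jj\lambda^{ij}=q\,\pi_{i-1},\qquad i=1,\dots,r.\tag{16}$$

They are consistent exactly when $0\le t\le1$. Let $V(t)$ be the minimum, subject to (16), of the linear function

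$$\Lambda(\lambda)=\sum_{i=1}^rq^{-2i}\Bigl(\sum_jj^2\lambda^{ij}-\pi_i\Bigr)+Q^{-2}\pi_r .$$

The function $V$ is convex and piecewise linear.

**Lemma 3.** *We have $V(0)=0$ and $V(1)=1$, and all the one-sided derivatives of $V$ on $[0,1]$ satisfy*

$$0\le V'_\pm(t)\le2,\qquad|V'_\pm(t)-2t|\le1/Q.\tag{17}$$

**Proof.** Let $J_i$ take the value $j$ with probability $\lambda^{ij}$. Then, $\mathsf EJ_i^2=q^2\pi_{i-1}^2+\operatorname{Var}J_i$ and $\pi_i=\pi_i^2+\operatorname{Var}\chi(J_i)$. The sum in $\Lambda$ telescopes:

$$\Lambda=t^2+Q^{-2}\pi_r(1-\pi_r)+\sum_{i=1}^rq^{-2i}\bigl[\operatorname{Var}J_i-\operatorname{Var}\chi(J_i)\bigr].$$

Each bracket is nonnegative, since $|\chi(j)-\chi(j')|\le|j-j'|$. It vanishes if $J_i$ is supported on two consecutive integers, and this can be arranged at all the levels in turn. Thus,

$$t^2\le V(t)\le t^2+1/(4Q^2).$$

For $t=0$ and $t=1$, all the $J_i$ are constant and $V(t)=t^2$. Hence, $V'_+(0)\ge0$ and $V'_-(1)\le2$, which proves the first part of (17).

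For the second part, compare the derivatives with the slopes of the chords from $t$ to $t\pm1/(2Q)$. If one of these points lies outside $[0,1]$, the corresponding bound follows from the first part. The lemma is proved. $\square$

**Lemma 4.** *Let $0<\gamma\le a$ and $(1+2a\beta)^k\le Q/4$. Let $t_0,\dots,t_l\in[0,1]$, where $0\le l\le k$ and $t_0\ge3/4$. Suppose that*

$$t_s-t_{s+1}\le\beta\bigl(aV'_+(t_{s+1})-\gamma\bigr)\quad\text{whenever }t_{s+1}<t_s.\tag{18}$$

*Then, $t_l$ does not minimize $aV(t)-\gamma t$ on $[0,1]$.*

**Proof.** Put $e_s=t_s-\gamma/(2a)+1/(2Q)$, so that $e_0>1/4$. At every step, either $e_{s+1}\ge e_s$, or (17) and (18) give $e_s-e_{s+1}\le2a\beta e_{s+1}$. By induction, $e_l>\frac14(1+2a\beta)^{-l}\ge1/Q$. Therefore, $t_l>0$ and $aV'_-(t_l)-\gamma\ge2a(e_l-1/Q)>0$. The lemma is proved. $\square$

The variables $\lambda$ can be scaled so that neither the norm nor the noise acts on them in the limit. Let

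$$Z=\{(y,z)\ge0: A'y+A''z=b\}$$

be a nonempty bounded set with at most $m$ equations and at most $n$ variables, where $z$ has at least one component. Let $\mathcal Y$ be its projection on the space of $y$. Given vectors $\bar c'$ and $\ell$ and a standard Gaussian vector $g'$, put

$$f(y)=(\bar c'+g')^\top y+\min\{\ell^\top z:(y,z)\in Z\},$$

$$y_0=0,\qquad y_{s+1}=\arg\min_{y\in\mathcal Y}\Bigl\{f(y)+\frac1{2\beta}\|y-y_s\|^2\Bigr\}.\tag{19}$$

**Lemma 5.** *If $\|y\|<R$ on $\mathcal Y$, then*

$$F_k(\beta/R)\ge\mathsf P\{y_k\text{ does not minimize }f\text{ on }\mathcal Y\}.$$

*The supremum in* (4) *may be restricted here to $x_0=0_n$ and to sets $X$ in the ball $\|x\|\le R$. If $\bar c'=0$ and $\ell=0$, it may also be restricted to $\bar c=0_n$.*

**Proof.** By repeating equations and splitting a component of $z$ into nonnegative summands, we make the size exactly $m\times n$. This changes neither $\mathcal Y$ nor $f$. Consider (P) with

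$$x=(y,\varepsilon z),\quad A=[A'\mid\varepsilon^{-1}A''],\quad\bar c=(\bar c',\varepsilon^{-1}\ell),\quad g=(g',g''),\quad\sigma=1,\quad x_0=0_n.$$

For small $\varepsilon$, the set $X$ lies in the required ball. Write $x_s=(y_s^\varepsilon,\varepsilon z_s^\varepsilon)$. A step of (1), (2) minimizes over $Z$ the function

$$(\bar c'+g')^\top y+\ell^\top z+\frac1{2\beta}\|y-y_s^\varepsilon\|^2+\Bigl[\varepsilon g''^\top z+\frac{\varepsilon^2}{2\beta}\|z-z_s^\varepsilon\|^2\Bigr].$$

For fixed $g$, the bracket tends to zero uniformly on $Z$ as $\varepsilon\to0$. The set $Z$ is compact, and the minimizer in (19) is unique. By induction, $y_s^\varepsilon\to y_s$ for every $s$.

Suppose that $x_k\in X_*$ along a sequence $\varepsilon\to0$. Then, every limit point of $(y_k^\varepsilon,z_k^\varepsilon)$ along this sequence minimizes $(\bar c'+g')^\top y+\ell^\top z$ on $Z$, and so $y_k$ minimizes $f$. Hence, on the event in the lemma, $\omega>k$ for all sufficiently small $\varepsilon$. Fatou's lemma completes the proof. $\square$

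**Proof of Theorem 2.** We let $\nu$ blocks of variables share one copy of $V$. Take $y^{ij}\ge0$, $1\le i\le\nu$, $1\le j\le q$, and write $Y^i=\sum_jy^{ij}$.

If $\nu=1$, impose (16) with $t=1-Y^1$. Then, $\mathcal Y=\{y\ge0:Y^1\le1\}$. If $\nu\ge2$, introduce nonnegative variables $\zeta_0,\zeta_1^i,\zeta_2^i,\zeta_3^i$ and impose

$$\zeta_1^i+\zeta_2^i=Y^i,\qquad\zeta_1^i+\zeta_3^i=2-Y^i,\qquad i=1,\dots,\nu,$$

together with (16) for $t=1+\zeta_0-\sum_i\zeta_1^i$. Then, $\mathcal Y=\{y\ge0:Y^i\le2\text{ for all }i\}$.

The number of equations is $2r$ in the first case and $2(\nu+r)$ in the second, so it is at most $m$. The number of variables is at most $(\nu+r)(q+3)\le n$. All the variables are bounded. We take $R=3\sqrt\nu$ and $\beta=\tau R$.

Define $\theta>0$ by $\Phi(-\theta)=1/q$, and put $\rho=q\varphi(\theta)$. The function $\varphi(t)/\Phi(-t)$ increases and exceeds $t$. Hence, $\rho\ge\max\{\theta,\sqrt{2/\pi}\}$ and

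$$\ln q=\ln2+\int_0^\theta\frac{\varphi(t)}{\Phi(-t)}\,dt\le\ln2+\rho^2\le4\rho^2.\tag{20}$$

Set

$$a=\min\Bigl\{\frac1{200\nu\rho},\ \frac{(Q/4)^{1/k}-1}{2\beta}\Bigr\}.\tag{21}$$

Give each $y^{ij}$ the cost $c^{ij}=\theta+g^{ij}$, and let $\ell^\top z=a\Lambda(\lambda)$. Since $V$ is nondecreasing, in both cases

$$f(y)=\sum_{i,j}c^{ij}y^{ij}+aV\Bigl(\Bigl(1-\sum_i\min\{Y^i,2-Y^i\}\Bigr)_+\Bigr).$$

By (17), the last term has the Lipschitz constant $2a$ in each variable separately.

Let $E$ be the event that, for some pair $(i_0,j_0)$,

- $0<c^{i_0j_0}\le a$;
- $c^{i_0j}\ge18a$ for all $j\ne j_0$;
- $|c^{ij}|\ge18a$ for all $i\ne i_0$ and all $j$.

We first estimate its probability. The density of $c^{ij}$ at a point $u$ is $(\rho/q)e^{u\theta-u^2/2}$. For $|u|\le18a\le0.09/\rho$, it lies between $0.9\rho/q$ and $1.1\rho/q$. Put $w=40a\rho/q$. Then,

$$\mathsf P\{|c^{ij}|\ge18a\}\ge1-w,\qquad\mathsf P\{c^{ij}\ge18a\}\ge1-\frac1q-\frac w2\ge\Bigl(1-\frac1q\Bigr)(1-w).$$

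The $\nu q$ choices of $(i_0,j_0)$ are mutually exclusive, and so

$$\mathsf P(E)\ge0.9\,\nu a\rho\Bigl(1-\frac1q\Bigr)^{q-1}(1-w)^{\nu q}\ge\frac{0.9}{e}\,\nu a\rho\,(1-40\nu a\rho)\ge\frac{\nu a\rho}4 .$$

By (20) and (21), this is at least the right-hand side of (12). In view of Lemma 5, it remains to show that $y_k$ does not minimize $f$ when $E$ occurs.

A variable whose cost is at least $18a$ stays zero throughout (19). Indeed, at the first step at which it became positive, resetting it to zero would decrease the objective of that step.

Call a block *negative* if it contains a cost not exceeding $-18a$. Such blocks can occur only for $\nu\ge2$, and the block $i_0$ is not one of them. Suppose that $Y_{s+1}^i<2$ in a negative block. Then, each of its variables can be increased. The optimality condition in (19) shows that each of its variables with a negative cost has grown by at least $16a\beta$ at this step. Thus, $Y_{s+1}^i\ge\min\{2,Y_s^i+16a\beta\}$ in all cases. All the negative blocks therefore have $Y_s^i=2$ for $s\ge s_0=\lceil1/(8a\beta)\rceil$.

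Put $\gamma=c^{i_0j_0}$, $\xi_s=y_s^{i_0j_0}$, and $t_s=1-\xi_s$. A positive variable can always be decreased, so the optimality condition gives $\xi_{s+1}\le\xi_s+2a\beta$. Hence, $t_s>3/4$ for $s<s_0$.

For $s+1\ge s_0$, all the blocks other than $i_0$ have $Y_{s+1}^i\in\{0,2\}$. Therefore, $\xi_{s+1}$ minimizes

$$\gamma\xi+aV(|1-\xi|)+\frac1{2\beta}(\xi-\xi_s)^2$$

on $[0,2]$, or on $[0,1]$ if $\nu=1$. When $\xi_s\le1$, this function increases for $\xi\ge1$, so $\xi_{s+1}\le1$. When $\xi_{s+1}>\xi_s$, its left derivative at $\xi_{s+1}$ is nonpositive, which is condition (18).

Suppose that $y_k$ minimizes $f$. Then, $Y_k^i=2$ in every negative block, since otherwise $f$ could be decreased. It follows that $t_k$ minimizes $aV(t)-\gamma t$ on $[0,1]$. This contradicts Lemma 4, applied to $t_{s_0-1},\dots,t_k$ if $k\ge s_0$ and to the single term $t_k$ if $k<s_0$. The theorem is proved. $\square$

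## 4. COSTS WITH ZERO MEAN

The problems in Section 3 have a large mean cost $\bar c$. The $k$th root also appears for purely Gaussian costs, the model used in [6]. Let $F_k^0(\tau)$ be the supremum (4) restricted to $\bar c=x_0=0_n$ and to sets $X$ in the ball $\|x\|\le R$.

**Theorem 4.** *Let $m\ge3$, $n\ge20m$, $q=\lfloor n/m\rfloor-3$, and $r=\lfloor(m-1)/2\rfloor$. Then, for all $k\ge1$ and $\tau>0$,*

$$F_k^0(\tau)\ge\min\Bigl\{\frac1{32},\ \frac1{256\,\tau}\Bigl[\Bigl(\frac{q^r}4\Bigr)^{1/k}-1\Bigr]\Bigr\}.$$

**Proof.** Put $R=2$, $\beta=2\tau$, and $a=\min\{1,[(Q/4)^{1/k}-1]/(4\beta)\}$. Let $y=(\xi,w)$ and $z=(\lambda,\zeta)$. Impose (16) with $t=1-\xi$, together with the equation $w+\zeta=a(1-\Lambda(\lambda))$. There are $2r+1\le m$ equations and $r(q+1)+3\le n$ variables, and

$$\mathcal Y=\{0\le\xi\le1,\ 0\le w\le W(\xi)\},\qquad W(\xi)=a\bigl(1-V(1-\xi)\bigr).$$

Take $\bar c'=0$ and $\ell=0$. Then, $f=\gamma\xi-\kappa w$, where $\gamma$ and $\kappa$ are independent standard Gaussian variables. The event $0<\gamma\le a$, $1\le\kappa\le2$ has probability at least $a\varphi(1)(\Phi(2)-\Phi(1))\ge a/32$.

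On this event, minimization over $w$ in (19) shows that $\xi_{s+1}$ minimizes

$$\beta\gamma\xi+\frac12(\xi-\xi_s)^2+\frac12\bigl(w_s+\beta\kappa-W(\xi)\bigr)_+^2$$

on $[0,1]$. If $\xi_{s+1}>\xi_s$, then $w_s\le W(\xi_s)\le W(\xi_{s+1})$. The left derivative at $\xi_{s+1}$ is nonpositive, and so

$$\xi_{s+1}-\xi_s\le\beta\bigl(\kappa aV'_+(1-\xi_{s+1})-\gamma\bigr).$$

Apply Lemma 4 to $t_s=1-\xi_s$, with $\kappa a$ in place of $a$. It shows that $t_k$ does not minimize $\kappa aV(t)-\gamma t$. Hence, $y_k$ does not minimize $f$, and Lemma 5 gives the result. The theorem is proved. $\square$

For $k=1$, this theorem shows that the polynomial bounds on the threshold in [6, 7] do not extend to arbitrary polytopes. For fixed odd $m\ge3$, it gives the order (14) for zero-mean costs to within the factor $\sqrt{\ln n}$. We have not determined the exact order for such costs.

All the bounds above concern the problem with the perturbed cost (3). They count exact maximizations (1), not the Newton iterations used in [1] to perform them. The extremal problems depend on $k$ and $\tau$ and have badly scaled columns, so the lower bounds need not describe problems with a random matrix, such as those tested in [1].

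## REFERENCES

1. A.I. Golikov, Yu.G. Evtushenko, and N. Mollaverdi, "Application of Newton's Method for Solving Large Linear Programming Problems", Comp. Math. Math. Phys. **44**, 1484–1493 (2004).

2. O.L. Mangasarian and R.R. Meyer, "Nonlinear Perturbation of Linear Programs", SIAM J. Control Optim. **17**, 745–752 (1979).

3. A. González-Sanz and M. Nutz, "Quantitative Convergence of Quadratically Regularized Linear Programs", arXiv:2408.04088.

4. B.T. Polyak and N.V. Tret'yakov, "On an Iterative Linear Programming Method and Its Economic Interpretation", Ekon. Mat. Metody **8** (5), 740–751 (1972).

5. M.C. Ferris, "Finite Termination of the Proximal Point Algorithm", Math. Program. **50**, 359–366 (1991).

6. M.P. Friedlander, S. Kubal, Y. Plan, and M.S. Scott, "Average-Case Thresholds for Exact Regularization of Linear Programs", arXiv:2510.13083.

7. M.P. Friedlander, "Smoothed Analysis of Stability Radii over 0/1 Polytopes", arXiv:2611.01584.

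8. Z. Xiong, "High-Probability Polynomial-Time Complexity of Restarted PDHG for Linear Programming", arXiv:2501.00728.

9. D.A. Spielman and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time", J. ACM **51**, 385–463 (2004).

10. J. Bolte, A. Daniilidis, and A.S. Lewis, "Generic Optimality Conditions for Semialgebraic Convex Programs", Math. Oper. Res. **36**, 55–70 (2011).

11. M.G. Crandall, H. Ishii, and P.-L. Lions, "User's Guide to Viscosity Solutions of Second Order Partial Differential Equations", Bull. Amer. Math. Soc. **27**, 1–67 (1992).

12. R. Beier and B. Vöcking, "Typical Properties of Winners and Losers in Discrete Optimization", SIAM J. Comput. **35**, 855–881 (2006).

13. P. McMullen, "The Maximum Numbers of Faces of a Convex Polytope", Mathematika **17**, 179–184 (1970).

14. N. Amenta and G.M. Ziegler, "Deformed Products and Maximal Shadows of Polytopes", Contemp. Math. **223**, 57–90 (1999).

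15. D. Yarotsky, "Error Bounds for Approximations with Deep ReLU Networks", Neural Networks **94**, 103–114 (2017).

16. B. Beach, R. Hildebrand, and J. Huchette, "Compact Mixed-Integer Programming Formulations in Quadratic Optimization", J. Global Optim. **84**, 869–912 (2022).

17. A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone", Math. Oper. Res. **26**, 193–205 (2001).
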